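# Covariate Adjusted Correlation from One Weak Proxy When the Log-Distortions Trace a Convex Arc

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Two hidden variables are observed after multiplication by unknown positive functions of an independent confounder. Suppose that the two log-distortions fill out a bounded, strictly convex or concave arc. We show that the confounder can then be replaced by any proxy that depends on the distortions and, jointly with the confounder, is independent of the hidden pair. One such proxy, even a binary one, identifies the joint distribution of the hidden variables. No model is needed for this distribution or for the proxy mechanism. For bounded hidden variables and a compact class of distortion and proxy shapes, a minimum distance estimate of the correlation is consistent whenever the strength of the proxy is of larger order than $n^{-1/2}$. For a fixed proxy it is root-$n$ asymptotically normal under further smoothness, monotonicity and Mellin transform conditions. As an application, $d$ standard normal covariates that act through a single index can be adjusted for, without sparsity, when $d=o(n^2)$. This range of dimensions cannot be enlarged.

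Key words: blind deconvolution, identifiability, multiplicative distortion, proxy variable, residual confounding, single index model, theorem of supports.

Running Title: Adjustment from One Weak Proxy

## 1. Introduction

Can the correlation between two distorted variables be recovered when their confounder is known only very imperfectly? We study this question in the multiplicative distortion model of Şentürk & Müller (2005a),

$$\tilde X=\phi(S)X,\qquad \tilde Y=\psi(S)Y. \tag{1}$$

The hidden pair $(X,Y)$ is independent of the confounder $S$, and the unknown positive functions $\phi,\psi$ satisfy

$$E\{\phi(S)\}=E\{\psi(S)\}=1. \tag{2}$$

The target is the correlation $\rho$ of $X$ and $Y$. We observe $n$ independent copies of $(\tilde X,\tilde Y,U)$, where $U$ is a proxy for $S$. This means only that $(S,U)$ is independent of $(X,Y)$. The conditional law of $U$ given $S$ is unknown.

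Such data are common. In the Boston example of Şentürk & Müller (2005a), the recorded educational status of a town can be viewed as one indicator of its unrecorded socioeconomic status. Their Remark 3 points to a second source of proxies. It proposes to handle many confounders through a single index, and in high dimensions an estimated index may be only faintly correlated with the true one.

Treating the proxy as if it were the confounder does not work, because

$$\operatorname{cov}(\tilde X,\tilde Y\mid U)=E(\phi\psi\mid U)\operatorname{cov}(X,Y)+\operatorname{cov}(\phi,\psi\mid U)E(X)E(Y).$$

The last term survives however finely one bins on $U$. Accordingly, the methods of Şentürk & Müller (2005a,b), Cui *et al.* (2009) and Delaigle *et al.* (2016) use the confounder itself. Zhang *et al.* (2012) use a consistent estimate of the index in fixed dimension.

General results on latent variables need other information. Kuroki & Pearl (2014) and Miao *et al.* (2018) use a known error mechanism, or two proxies with rank or completeness conditions. Hu & Schennach (2008) use three conditionally independent measurements, whereas $\tilde X$ and $\tilde Y$ are dependent given $S$. One proxy suffices in linear non-Gaussian models (Kivva *et al.*, 2023), and in most regression models where its error is additive and independent (Schennach & Hu, 2013). Gassiat *et al.* (2022) recover a multivariate signal from unknown noise without any proxy. They assume that the noise has independent components, and here the dependence of these components is the target.

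We use instead the fact that one confounder drives both distortions. The vector

$$V=(\log\phi(S),\log\psi(S))$$

therefore lies on a curve. Our main assumption is that its support is a *bent arc*, by which we mean the graph of a continuous, strictly convex or strictly concave function over a nondegenerate compact interval. Under this assumption, any proxy that is not independent of $(\tilde X,\tilde Y)$ identifies the whole law of $(X,Y)$, provided $XY$ is not almost surely zero. The linear regressions between $X$ and $Y$ assumed by Şentürk & Müller (2005a) are not needed.

Our starting point is the cross relation used in multichannel blind deconvolution (Xu *et al.*, 1995; Harikumar & Bresler, 1999). In that work the filters are discrete, and their coprimeness is assumed or holds generically. We prove that the cross relation has an essentially unique solution for every pair of filters arising in our model, and that the solution is stable in the smooth case. We also use the fact, familiar from Fourier restriction theory (Fefferman, 1970), that two points of a bent arc are determined by their sum.

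Section 2 contains the identification theorem. Section 3 introduces the estimate and gives conditions for consistency and asymptotic normality. Section 4 treats high-dimensional confounders. Proofs are in Section 5, and the Appendix holds the technical conditions, two lemmas and counterexamples.

## 2. Covariate adjustment via a cross relation

Let $Q$ be the law of $V$. Let $P$ be the law of $(\log|X|,\log|Y|)$ restricted to the event $XY\ne0$. For a real function $W$ of $U$, define the signed measure

$$\alpha_W(B)=E\{(W-EW)1(V\in B)\}.$$

It has total mass zero and is carried by the support of $Q$. With $Z=(\log|\tilde X|,\log|\tilde Y|)$, model (1) gives

$$\Pr(Z\in\cdot\,)=Q*P,\qquad E\{(W-EW)1(Z\in\cdot\,)\}=\alpha_W*P. \tag{3}$$

The left sides are observable. If a second model, marked by primes, gives the same observable law, then the hidden laws can be eliminated, leaving

$$\alpha_W*Q'=Q*\alpha_W'. \tag{4}$$

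Lemma 1 in Appendix B shows that on bent arcs, (4) forces $Q'$ to be a translate of $Q$ unless $\alpha_W=0$.

**Theorem 1.** *Consider all models (1), (2) in which $(S,U)$ is independent of $(X,Y)$, $\Pr(XY\ne0)>0$, and the support of $V$ is a bent arc. The proxy $U$ may take values in any measurable space. If $U$ is not independent of $(\tilde X,\tilde Y)$, then within this class the law of $(\tilde X,\tilde Y,U)$ determines the law of $(X,Y)$ and the law of $(\phi(S),\psi(S),U)$.*

*Remark 1:* Suppose that the support of $S$ is a compact interval and that $\phi,\psi$ are continuously differentiable with $\phi'\neq0$. The arc is then bent if $(\log\psi)'/(\log\phi)'$ is strictly monotone. This holds for any two nonconstant affine distortions that are not proportional. With the roles of $\phi$ and $\psi$ exchanged, it also holds in the simulation design of Şentürk & Müller (2005a). It excludes power relations $\psi\propto\phi^k$.

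*Remark 2:* Appendix D shows that Theorem 1 fails if straight arcs, arcs with inflection points, or unbounded strictly concave graphs are admitted.

*Remark 3:* One bent pair is enough to adjust any number of further variables $\tilde X_j=\phi_j(V)X_j$. Here the $\phi_j$ are arbitrary positive continuous functions with mean one. We require that the whole hidden vector be independent of $(S,U)$ and, with positive probability, have no zero component. Its joint law is then identified, as shown after the proof of Theorem 1.

## 3. Estimation of the adjusted correlation and asymptotic distribution

Fix a real function $W$ of the proxy with $\operatorname{var}(W)\le1$. For a measure $\mu$ on the plane write $L_\mu(z)=\int e^{z\cdot v}\mu(dv)$. We use the arguments $z=\tau+it$, with $\tau\in\{1,2,\dots\}^2$ and $t\in\mathbb R^2$, and the Hilbert norm

$$\|F\|^2=\sum_\tau e^{-|\tau|^2}\int|F(\tau+it)|^2(1+|t|^2)^{-4}\,dt .$$

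With the convention that powers of zero are zero, the statistics

$$\hat M_0(z)=\frac1n\sum_{i=1}^n|\tilde X_i|^{z_1}|\tilde Y_i|^{z_2},\qquad 
\hat M_1(z)=\frac1n\sum_{i=1}^n(W_i-\bar W)|\tilde X_i|^{z_1}|\tilde Y_i|^{z_2}$$

estimate $M_0=L_PL_Q$ and $M_1=L_PL_{\alpha_W}$.

To allow for weak proxies, write $\alpha_W=\kappa\alpha$. The *strength* $\kappa\in[-1,1]$ may tend to zero with $n$. The pair $(Q,\alpha)$ lies in a given compact class $\mathcal C$, described in Appendix A. Let $(\hat Q,\hat\alpha,\hat\kappa)$ be a measurable minimizer of

$$\big\|\hat M_1L_{Q'}-\kappa'\hat M_0L_{\alpha'}\big\|\qquad\text{over }(Q',\alpha')\in\mathcal C,\ |\kappa'|\le1. \tag{5}$$

The hidden moments $E(X^jY^l)$ and the correlation are estimated by

$$\hat\mu_{jl}=\frac{n^{-1}\sum_i\tilde X_i^j\tilde Y_i^l}{L_{\hat Q}(j,l)},\qquad 
r=\frac{\hat\mu_{11}-\hat\mu_{10}\hat\mu_{01}}{\{(\hat\mu_{20}-\hat\mu_{10}^2)(\hat\mu_{02}-\hat\mu_{01}^2)\}^{1/2}}. \tag{6}$$

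We set $r=0$ if a variance estimate is not positive.

**Theorem 2.** *Assume (C1)–(C4) of Appendix A: the model of Theorem 1, bounded hidden variables, and a compact class $\mathcal C$. The distortions and the law of $(S,W)$ may change with $n$. If $n\kappa^2\to\infty$, then $\hat\mu_{jl}\xrightarrow{p}E(X^jY^l)$ for all $j,l$, and $r\xrightarrow{p}\rho$.*

Although (3) is a deconvolution problem in which every factor is unknown, the correlation can be estimated at the parametric rate.

**Theorem 3.** *Assume in addition (C5) and (C6): $\mathcal C$ is a smooth class with $(Q,\alpha)$ as a fixed interior member, $d\alpha/dQ$ has a nonvanishing derivative along the arc, and $|L_P(\tau+it)|$ has a polynomial lower bound for some $\tau$.*

*(a) If $n\kappa^2\to\infty$, then $r-\rho=O_p\{1/(|\kappa|\sqrt n)\}$.*

*(b) If the distortions and the law of $(S,W)$ do not depend on $n$, then $\sqrt n(r-\rho)\xrightarrow{\mathcal D}N(0,\sigma^2)$ for some $\sigma^2<\infty$.*

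*Remark 4:* The conditions on the proxy concern only its regression on $S$. For example, $W$ may be a multiple of $S$ plus a conditionally centered error of unknown, heteroscedastic law, or a binary variable with logistic dependence on $S$. When $\sigma>0$, part (b) justifies subsampling confidence intervals (Politis & Romano, 1994).

*Remark 5:* No rate is claimed without (C5) and (C6). Also, (5) is a nonconvex problem, and we do not study its numerical solution.

## 4. Application to high-dimensional confounders

Let $S$ have mean zero and variance one, and let $U\in\mathbb R^d$ satisfy

$$E(U\mid S)=\nu S,\qquad |\nu|=1,\qquad \operatorname{cov}(U)\preceq KI_d, \tag{7}$$

where $K$ is known and $\nu$ is not. This is a linearity condition of the kind used by Li (1991). It covers the single index model $S=\nu^TU$ with standard normal $U$. It also covers factor models $U=\nu S+\text{noise}$, in which $S$ is not a function of $U$.

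From the first $n_1=\lfloor n/2\rfloor$ observations form

$$\hat\nu=\frac1{n_1}\sum_{i\le n_1}|\tilde X_i|U_i,\qquad W=\frac{\hat\nu^TU}{\sqrt K\,|\hat\nu|},$$

with $W=0$ if $\hat\nu=0$. Then compute (6) from the remaining observations.

**Theorem 4.** *(a) Fix the law of $S$, the distortions and the hidden law, subject to (C1)–(C3) and with $\phi$ strictly monotone. Let $\mathcal C$ be a compact class as in (C4) that contains $(Q,\alpha)$, where $\alpha(B)=E\{S1(V\in B)\}$. If $d=o(n^2)$, then $r\xrightarrow{p}\rho$ uniformly over the designs (7). If also (C5) and (C6) hold, then*

$$r-\rho=O_p\big(n^{-1/2}+\sqrt d/n\big).$$

*(b) Let $U\sim N(0,I_d)$ and $S=\nu^TU$. For every $c>0$ there are two choices of distortions and hidden law, satisfying (C1)–(C3) with $\phi$ strictly monotone, whose hidden correlations have opposite signs and which have the following property. Whenever $d\ge cn^2$, every rule for deciding between them errs with probability at least $1/3$, under one of them and for some $\nu$.*

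The distortions in (b) do not depend on $c$ and belong to the class $\mathcal C_B$ of Appendix A for large $B$. For this class, $d=o(n^2)$ is thus necessary and sufficient for consistency, uniformly in $\nu$, at every hidden law allowed by (C1) and (C3). The same boundary is known for detecting a signal and estimating explained variance in *linear* regression (Ingster *et al.*, 2010; Verzelen & Gassiat, 2018; Kong & Valiant, 2018). Here it holds with nonparametric distortions and an unspecified hidden law.

The rate in (a) needs a bounded index, through (C5), so it does not cover the normal design. It does cover single index designs $U=\nu S+(I_d-\nu\nu^T)N$, with $N$ independent standard normal and $S$ having a smooth positive density on a compact interval. There it gives root-$n$ consistency for $d=O(n)$.

## 5. Proofs of the main results

*Proof of Theorem 1.* Let two models give the same observable law, and let $W$ be bounded. Taking Fourier transforms in (3) shows that

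$$L_P\,(L_{\alpha_W}L_{Q'}-L_QL_{\alpha'_W})=0\quad\text{on }i\mathbb R^2.$$

The first factor is nonzero near the origin and the second is entire. Hence (4) holds.

If $U$ were independent of $V$, it would be independent of $(\tilde X,\tilde Y)$. So some indicator $W$ has $\alpha_W\ne0$. Having mass zero, $\alpha_W$ is not a multiple of $Q$. By Lemma 1, $Q'$ is a translate of $Q$, and (2) gives $Q'=Q$. Now (4) yields $\alpha_W=\alpha'_W$ for every bounded $W$, which identifies the law of $(V,U)$.

The distortions preserve each open quadrant, each open half-axis and the origin. On a quadrant or half-axis, in logarithmic coordinates, the observed law is the hidden law convolved with $Q$ or one of its marginals. The Fourier transforms of $Q$ and its marginals are analytic, and so nonzero on a dense set. The hidden law is therefore determined. ∎

For Remark 3, (4) holds in the same way for the full vectors of log-distortions. Multiply it by $e^{v_j}$ and project onto the first two coordinates. This gives the cross relation for $(\phi_jQ,\phi_j\alpha_W)$ and $(\phi_j'Q,\phi_j'\alpha_W)$. By Lemma 1, $\phi_j'Q$ is a translate of $\phi_jQ$. They have the same compact support, so $\phi_j'=\phi_j$ on it. The last paragraph of the proof then applies.

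*Proof of Theorem 2.* Choose $C$ so that $|L_{Q'}|$ and $|L_{\alpha'}|$ are at most $C^{|\tau|}$ on $\mathcal C$, and put

$$\xi_n=\big\|C^{|\tau|}(1+|t|)\big(|\hat M_0-M_0|+|\hat M_1-M_1|\big)\big\| .$$

The distorted variables are bounded and $\operatorname{var}(W)\le1$, so $E|\hat M_j-M_j|^2\le C_1^{|\tau|}/n$. Hence $E\xi_n^2=O(1/n)$, whatever the value of $C$.

Replacing $\hat M_j$ by $M_j$ changes (5) by at most $\xi_n$, and the resulting criterion vanishes at the truth. With $\lambda=\hat\kappa/\kappa$, it follows that

$$\big\|L_P(L_\alpha L_{\hat Q}-\lambda L_QL_{\hat\alpha})\big\|\le2\xi_n/|\kappa|\xrightarrow{p}0. \tag{8}$$

Consider any deterministic sequence of values $(Q,\alpha,\hat Q,\hat\alpha,\lambda)$ along which the left side of (8) tends to zero. The function $\|L_PL_QL_{\hat\alpha}\|$ is continuous on $\mathcal C\times\mathcal C$. It is positive, because $L_P$ is nonzero near each real point $\tau$ and the other factors are nonzero entire functions. By compactness, $\lambda$ is eventually bounded by a fixed constant.

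Every subsequential limit satisfies $\alpha*\hat Q=Q*(\lambda\hat\alpha)$, by the same analyticity argument. Lemma 1 and (2) give $\hat Q=Q$ and $\lambda\hat\alpha=\alpha$ in the limit. Thus $\hat Q-Q$ and $\lambda\hat\alpha-\alpha$ tend weakly to zero, in probability. In particular $L_{\hat Q}(j,l)/L_Q(j,l)\xrightarrow{p}1$. Since $E(\tilde X^j\tilde Y^l)=L_Q(j,l)E(X^jY^l)$, the theorem follows. ∎

*Proof of Theorem 3.* We use the parameters $\vartheta$ of (C5). Let $\vartheta_0$ represent $(Q,\alpha)$ and let $\hat\vartheta$ represent $(\hat Q,\lambda\hat\alpha)$. The preceding proof and the Arzelà–Ascoli theorem give $|\hat\vartheta-\vartheta_0|\xrightarrow{p}0$. With probability tending to one, the derivatives of the components of $\hat\vartheta$ obey fixed bounds. Define

$$\Delta_\vartheta=\alpha*Q_\vartheta-Q*\alpha_\vartheta,\qquad\Psi(\vartheta)=L_PL_{\Delta_\vartheta},\qquad \|\Delta\|_{-J}=\sup_{\|G\|_{C^J(\mathbb R^2)}\le1}\Big|\int G\,d\Delta\Big| .$$

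(a) Take $\tau,\beta$ from (C6) and an integer $J\ge\beta+4$. All $\Delta_\vartheta$ are supported in a fixed ball. Multiply $G(v)$ by $e^{-\tau\cdot v}$ and by a smooth cutoff equal to one on this ball. Fourier inversion, the Cauchy–Schwarz inequality and (C6) then give

$$\|\Delta_\vartheta\|_{-J}\le C\|\Psi(\vartheta)\|.$$

Let $\theta(\vartheta)=L_{Q_\vartheta}(j,l)$, where $j+l\le2$. By Lemma 2 in Appendix C, for $\vartheta$ near $\vartheta_0$,

$$|\theta(\vartheta)-\theta(\vartheta_0)|\le C\|\Psi(\vartheta)\|,\qquad|\vartheta-\vartheta_0|\le C\|\Psi(\vartheta)\|^{2/3}. \tag{9}$$

Together with (8) and (6), this proves (a).

(b) Now $\kappa$ is fixed, so (9) gives $|\hat\vartheta-\vartheta_0|^2=O_p(n^{-2/3})$. The second derivatives of $e^{z\cdot v}$ are $O(|z|^2C^{|\tau|})$ on bounded sets, and this bound has finite norm. Taylor expansion therefore shows that $\Psi$ and $\theta$ have bounded derivatives $\dot\Psi$ and $\dot\theta$ at $\vartheta_0$, with remainders $O(|\vartheta-\vartheta_0|^2)$. Regard the Hilbert space as real. Let $\mathcal T$ be the closure of the range of $\dot\Psi$, and let $\Pi_{\mathcal T}$ be the projection onto it.

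Consider a direction $u$ with polynomial components that respects the linear constraints in (C5). For small $\epsilon$, the parameter $\vartheta_0+\epsilon u$ belongs to the class, so (9) gives $|\dot\theta u|\le C\|\dot\Psi u\|$. Such directions are dense. Hence $\dot\theta u=\langle\omega,\dot\Psi u\rangle$ for all directions $u$ and some $\omega\in\mathcal T$.

Put $N_n=\kappa^{-1}(\hat M_1-M_1)L_Q-(\hat M_0-M_0)L_\alpha$. Up to $O_p(1/n)$, this is an average of centered, square integrable, independent and identically distributed elements. In particular, $\sqrt nN_n$ is tight. The criterion (5), divided by $|\kappa|$, equals

$$\|\dot\Psi(\vartheta-\vartheta_0)+N_n\|+O\big(|\vartheta-\vartheta_0|^2+\xi_n|\vartheta-\vartheta_0|\big).$$

By tightness, for each $\epsilon>0$ there is a finite set of polynomial directions $u$ such that, with probability at least $1-\epsilon$, one of them satisfies $\|\dot\Psi u+\sqrt n\,\Pi_{\mathcal T}N_n\|\le\epsilon$. Comparing the minimizer with $\vartheta_0+u/\sqrt n$ gives

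$$\|\dot\Psi(\hat\vartheta-\vartheta_0)+N_n\|\le\|N_n-\Pi_{\mathcal T}N_n\|+o_p(n^{-1/2}).$$

By Pythagoras' theorem, $\dot\Psi(\hat\vartheta-\vartheta_0)=-\Pi_{\mathcal T}N_n+o_p(n^{-1/2})$. Therefore

$$\theta(\hat\vartheta)-\theta(\vartheta_0)=-\langle\omega,N_n\rangle+o_p(n^{-1/2}).$$

The numerators and denominators of the $\hat\mu_{jl}$ in $r$ are thus jointly asymptotically linear. The central limit theorem and the delta method prove (b). ∎

*Proof of Theorem 4.* (a) We have $E\hat\nu=c_0\nu$, where $c_0=E|X|\,E\{S\phi(S)\}$ is nonzero because $\phi$ is strictly monotone. Boundedness of $\tilde X$ and (7) give

$$\operatorname{var}(\nu^T\hat\nu)\le C/n,\qquad E|\hat\nu|^2\le C(1+d/n).$$

Condition on the first half of the sample. Then $\operatorname{var}(W)\le1$ and $E(W\mid S)=\kappa S$, where $\kappa=\nu^T\hat\nu/(\sqrt K|\hat\nu|)$. So $\alpha_W=\kappa\alpha$, $|\kappa|\le1$ and $1/|\kappa|=O_p\{(1+d/n)^{1/2}\}$. The right side of (8) is therefore $O_p(n^{-1/2}+\sqrt d/n)$, uniformly over (7). The proofs of Theorems 2 and 3(a) now apply.

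(b) Let $\Phi$ be the standard normal distribution function, and put

$$\phi=\tfrac12+\Phi,\qquad\psi_1=(1+\phi)/2,\qquad\psi_2=(3-\phi)/2 .$$

Both pairs $(\phi,\psi_j)$ satisfy (2) and give bent arcs. Let $S^*,A_1,A_2$ be independent of each other and of $U$, with $S^*$ standard normal and $\log A_1,\log A_2$ uniform on $[0,R]$. Model $j$ has distortions $(\phi,\psi_j)$ and hidden pair

$$\big(A_1\phi(S^*),\,A_2\psi_{3-j}(S^*)\big).$$

The hidden correlation is negative for $j=1$ and positive for $j=2$. The density $p(z)$ of $Z$ is the same in both models.

Let $E_0$ refer to the law under which $Z$ has density $p$ and is independent of $U$. One observation from model $j$ has likelihood ratio $\ell(\nu^TU,Z)$, where $\ell(s,z)=p_j(z\mid s)/p(z)$. We have $p_j(z\mid s)\le R^{-2}$, and $p$ is supported in a square of side $R+3$. Hence

$$E_0\ell^2\le(1+3/R)^2=:1+\epsilon.$$

Expand $\ell(\cdot,z)$ in Hermite polynomials, as in Damian *et al.* (2024). For unit vectors with $\nu^T\nu'=x$ this gives

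$$E_0\{\ell(\nu^TU,Z)\ell(\nu'^TU,Z)\}=1+\sum_{k\ge1}b_kx^k\le1+\epsilon|x|,$$

since $b_k\ge0$ and $\sum b_k\le\epsilon$.

Let $\Lambda$ be the likelihood ratio of the sample, averaged over $\nu$ uniform on the sphere. For independent uniform $\nu,\nu'$ we have $Ee^{tx}\le e^{t^2/(2d)}$ and $E|x|\le d^{-1/2}$. Using $e^{|y|}=e^y+e^{-y}-e^{-|y|}$, Jensen's inequality and $d\ge cn^2$, we get

$$E_0\Lambda^2\le Ee^{n\epsilon|x|}\le2e^{\epsilon^2/(2c)}-e^{-\epsilon/\sqrt c}.$$

The right side tends to one as $R\to\infty$. For large $R$, both averaged models are within total variation distance $1/6$ of the same law. The two average error probabilities of any rule then sum to at least $2/3$. ∎

## References

Cui, X., Guo, W., Lin, L. & Zhu, L. (2009). Covariate-adjusted nonlinear regression. *Ann. Statist.* **37**, 1839–1870.

Damian, A., Pillaud-Vivien, L., Lee, J. D. & Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *Proc. 37th Conference on Learning Theory.*

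Delaigle, A., Hall, P. & Zhou, W.-X. (2016). Nonparametric covariate-adjusted regression. *Ann. Statist.* **44**, 2190–2220.

Fefferman, C. (1970). Inequalities for strongly singular convolution operators. *Acta Math.* **124**, 9–36.

Gassiat, É., Le Corff, S. & Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* **50**, 303–323.

Harikumar, G. & Bresler, Y. (1999). Perfect blind restoration of images blurred by multiple filters: theory and efficient algorithms. *IEEE Trans. Image Process.* **8**, 202–219.

Hörmander, L. (1990). *The analysis of linear partial differential operators I*, 2nd edn. Springer, Berlin.

Hu, Y. & Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* **76**, 195–216.

Ingster, Yu. I., Tsybakov, A. B. & Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* **4**, 1476–1526.

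Kivva, Y., Salehkaleybar, S. & Kiyavash, N. (2023). A cross-moment approach for causal effect estimation. *Adv. Neural Inf. Process. Syst.* **36**.

Kong, W. & Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

Kuroki, M. & Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* **101**, 423–437.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316–327.

Miao, W., Geng, Z. & Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* **105**, 987–993.

Politis, D. N. & Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22**, 2031–2050.

Schennach, S. M. & Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *J. Amer. Statist. Assoc.* **108**, 177–186.

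Şentürk, D. & Müller, H.-G. (2005a). Covariate adjusted correlation analysis via varying coefficient models. *Scand. J. Statist.* **32**, 365–383.

Şentürk, D. & Müller, H.-G. (2005b). Covariate-adjusted regression. *Biometrika* **92**, 75–89.

Verzelen, N. & Gassiat, É. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Whitney, H. (1943). Differentiable even functions. *Duke Math. J.* **10**, 159–160.

Xu, G., Liu, H., Tong, L. & Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43**, 2982–2993.

Zhang, J., Zhu, L.-X. & Liang, H. (2012). Nonlinear models with measurement errors subject to single-indexed distortion. *J. Multivariate Anal.* **112**, 1–23.

## Appendix

### Appendix A: Technical conditions

**(C1)** Equations (1) and (2) hold with $\phi,\psi>0$. The pair $(S,U)$ is independent of $(X,Y)$, and $\Pr(XY\ne0)>0$.

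**(C2)** The support of $V$ is a bent arc.

**(C3)** The variables $X,Y$ are bounded and have positive variances. Their law does not depend on $n$.

**(C4)** We have $\alpha_W=\kappa\alpha$ with $0<|\kappa|\le1$ and $(Q,\alpha)\in\mathcal C$. The class $\mathcal C$ is fixed and closed under weak convergence. In each of its pairs, $Q'$ is a probability measure whose support is a bent arc in a fixed ball, and $L_{Q'}(1,0)=L_{Q'}(0,1)=1$. The signed measure $\alpha'$ is nonzero, has mass zero and is carried by that arc. Its total variation is bounded over the class.

For example, let $\mathcal C_B$ consist of all such pairs with the following bounds:

- The arc lies in the ball of radius $B$ and is the graph of a $B$-Lipschitz function $g$ over an interval of length at least $1/B$.
- One of the functions $\pm g(x)-x^2/B$ is convex.
- The first marginal of $Q'$ dominates $1/B$ times Lebesgue measure on the interval.
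- The total variation of $\alpha'$ is at most $B$, and $\|L_{\alpha'}\|\ge1/B$.

The last requirement holds, for large $B$, for any fixed nonzero $\alpha'$. So no smoothness or monotonicity of the proxy regression is involved.

For the next condition, let $\vartheta=(a,g,q,p)$ consist of a number $a>0$ and three functions in $C^\infty[0,1]$, with $g(0)=0$, $\int q=1$ and $\int p=0$. Let $Q_\vartheta$ and $\alpha_\vartheta$ be the images of $q(x)dx$ and $p(x)dx$ under $x\mapsto(ax,g(x))+v_\vartheta$. The translation $v_\vartheta$ is fixed by (2). Write $|\vartheta|$ for $|a|$ plus the three supremum norms.

**(C5)** For given constants $K_0,K_1,\dots$, the class $\mathcal C$ consists of the pairs $(Q_\vartheta,\alpha_\vartheta)$ with

$$\min\Big\{a,\ \min q,\ \min|g''|,\ \int|p|\Big\}\ge1/K_0,\qquad a\le K_0,\qquad |g^{(j)}|,\,|q^{(j)}|,\,|p^{(j)}|\le K_j\quad(j\ge0).$$

The true parameter $\vartheta_0$ is fixed and satisfies each inequality strictly. For $\vartheta_0$, the derivative of $w=p/q$ does not vanish on $[0,1]$.

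**(C6)** For some $\tau\in\{1,2,\dots\}^2$, $c>0$ and $\beta\ge0$, we have $|L_P(\tau+it)|\ge c(1+|t|)^{-\beta}$ for all $t$.

Condition (C6) holds for every finitely supported hidden law satisfying (C1), since one atom dominates for a suitable $\tau$. It also holds, with $\beta=2$, if $(X,Y)$ has a $C^2$ density on a closed rectangle in $(0,\infty)^2$ that is positive at the upper right corner. Truncated normal laws are an example. To see this, integrate by parts once in each logarithmic coordinate. For large $\tau$, the term from that corner dominates the others uniformly in $t$.

### Appendix B: Auxiliary result on measures carried by bent arcs

We use the Titchmarsh–Lions theorem of supports (Hörmander, 1990, Theorem 4.3.3). For nonzero compactly supported signed measures $\mu_1,\mu_2$, it states that

$$\operatorname{conv}\operatorname{supp}(\mu_1*\mu_2)=\operatorname{conv}\operatorname{supp}\mu_1+\operatorname{conv}\operatorname{supp}\mu_2. \tag{10}$$

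In particular, $\mu_1*\mu_2\ne0$.

**Lemma 1.** *Let $Q_1,Q_2$ be probability measures whose supports $\Gamma_1,\Gamma_2$ are bent arcs. Let $\alpha_i$ be a finite signed measure carried by $\Gamma_i$, with $\alpha_1$ not a multiple of $Q_1$. If $\alpha_1*Q_2=Q_1*\alpha_2$, then $(Q_2,\alpha_2)$ is a translate of $(Q_1,\alpha_1)$.*

*Proof.* Translate each pair so that $\Gamma_i$ is traced by $\gamma_i(x)=(x,g_i(x))$, $0\le x\le a_i$, with $g_i(0)=0$. When convenient, we identify measures on $\Gamma_i$ with measures on $[0,a_i]$. By (10), $\alpha_2$ is not a multiple of $Q_2$, and it suffices to prove $Q_1=Q_2$.

The hypothesis says that $\alpha_1\otimes Q_2-Q_1\otimes\alpha_2$ has image zero under

$$T(x,y)=\gamma_1(x)+\gamma_2(y).$$

The fibres of $T$ are the level sets of $H_c(x)=g_1(x)+g_2(c-x)$ on the segments $x+y=c$. Call a point *single* if it is alone in its fibre. Suppose that all points of a nonempty, relatively open rectangle $I_1\times I_2$ are single. Then $\alpha_1\otimes Q_2=Q_1\otimes\alpha_2$ on this rectangle. Since $Q_i(I_i)>0$, there is a number $\lambda$ with

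$$\alpha_i=\lambda Q_i\ \text{ on }I_i,\qquad i=1,2. \tag{11}$$

We also use two facts about a strictly convex $g$ with $g(0)=0$. First, $g(x+y)>g(x)+g(y)$ for $x,y>0$. Second, the sum of two points of its graph determines the unordered pair.

*Case 1: neither $\alpha_i$ equals a multiple of $Q_i$ near $0$.* By (11), no point on the coordinate axes has a neighbourhood of single points.

Suppose that $g_1$ is convex and $g_2$ is concave. If $g_1'(0+)\ge g_2'(0+)$, every $H_c$ is strictly increasing. Otherwise $H_c$ is strictly decreasing for all small $c$. Either way, all points near the origin are single, which is impossible. By symmetry the arcs bend the same way. After a reflection and relabelling, both are convex and $a_1\le a_2$.

Each $H_c$ is now convex. It therefore takes any value exceeding one of its endpoint values at most once. For $0<c<a_1$, the endpoint values are $g_1(c)$ and $g_2(c)$. If they differed, all points near $(c,0)$ or all points near $(0,c)$ would be single. Hence $g_1=g_2$ on $[0,a_1]$. For $a_1<c<a_2$ we would have

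$$H_c(0)=g_2(c)>g_2(a_1)+g_2(c-a_1)=H_c(a_1),$$

making all points near $(0,c)$ single. So $\Gamma_1=\Gamma_2$.

The fibres of $T$ are now the sets $\{(x,y),(y,x)\}$. For continuous $u$, the function $u(x)u(y)$ factors continuously through $T$. Hence

$$\alpha_1(u)Q_2(u)=Q_1(u)\alpha_2(u).$$

On the kernel of $Q_1$, the product of the linear forms $\alpha_1$ and $Q_2$ vanishes, while $\alpha_1$ does not vanish identically. Thus $Q_2$ vanishes on this kernel, and $Q_2=Q_1$.

*Case 2: some $\alpha_i$ equals $\lambda Q_i$ near $0$.* Replace both $\alpha_i$ by $\alpha_i-\lambda Q_i$, which preserves the hypotheses. By (10), the supports of $\alpha_1$ and $\alpha_2$ have the same leftmost point $\gamma_1(b)=\gamma_2(b)$, and $b>0$. After a reflection, $g_1$ is convex. We proceed in three steps.

*The arcs agree over $[0,b]$.* Put

$$\sigma_\mu(s)=\max\{sv_1-v_2:v\in\operatorname{supp}\mu\},\qquad s\in\mathbb R.$$

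By (10),

$$\sigma_{\alpha_1}+\sigma_{Q_2}=\sigma_{Q_1}+\sigma_{\alpha_2}. \tag{12}$$

If $g_i$ is convex, the maximizer $x_i(s)$ of $sx-g_i(x)$ is unique. It is continuous and nondecreasing, takes every value in $(0,a_i)$, and equals $\sigma_{Q_i}'(s)$. Consequently,

$$\text{for no }\epsilon>0\text{ is }\sigma_{Q_1}\text{ piecewise affine, with finitely many pieces, on }\{s:x_1(s)<\epsilon\}. \tag{13}$$

For convex $g_i$ we also have $\sigma_{\alpha_i}(s)=sb-g_i(b)$ whenever $x_i(s)<b$.

If $g_2$ were concave, $\sigma_{Q_2}$ and $\sigma_{\alpha_2}$ would each be a maximum of two affine functions. Then (12) would contradict (13). So $g_2$ is convex, and (12) gives $\sigma_{Q_1}=\sigma_{Q_2}$ wherever $x_1$ and $x_2$ are both below $b$. There $x_1=x_2$, and by continuity their common value sweeps out $(0,b)$. Since $g_i(x_i(s))=sx_i(s)-\sigma_{Q_i}(s)$, we get $g_1=g_2$ on $[0,b]$. Write $\gamma$ for this common piece.

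*The measures $Q_i$ are proportional near $0$.* The map $(x,y)\mapsto\gamma_i(x)+\gamma(y)$ is injective for $y\le b\le x$. So no cancellation occurs in either convolution in the half-plane $v_1<2b$. Their common support there equals

$$\{\gamma_i(x)+\gamma(y):x\in\operatorname{supp}\alpha_i,\ y\ge0,\ x+y<2b\}$$

both for $i=1$ and for $i=2$.

Take $x<2b$ in $\operatorname{supp}\alpha_1$. Using the two descriptions in turn, we find $b\le x''\le x'\le x$ with

$$\gamma_1(x)=\gamma_2(x')+\gamma(x-x'),\qquad\gamma_2(x')=\gamma_1(x'')+\gamma(x'-x'').$$

Therefore

$$g_1(x)-g_1(x'')=g_1(x-x')+g_1(x'-x'')\le g_1(x-x'').$$

Strict superadditivity forces $x''=x$, and so $\gamma_1(x)=\gamma_2(x)$. The same argument applies to $\operatorname{supp}\alpha_2$. In the half-plane, the two convolutions are thus images under one injective map. It follows that $\alpha_1\otimes Q_2=\alpha_2\otimes Q_1$ on $\{x+y<2b\}$. Choose a Borel set in $[b,3b/2)$ of nonzero $\alpha_1$-measure. This gives $Q_2=kQ_1$ on $[0,b/2)$ for some constant $k$.

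*They are equal everywhere.* The planar measures $D_0=Q_2-kQ_1$ and $D_1=\alpha_2-k\alpha_1$ satisfy $\alpha_1*D_0=Q_1*D_1$. If $D_0\ne0$, then $D_1\ne0$ and

$$\sigma_{Q_1}=\sigma_{\alpha_1}+\sigma_{D_0}-\sigma_{D_1}.$$

The three measures on the right are carried by the part of $\Gamma_1\cup\Gamma_2$ with $v_1\ge b/2$. When $x_1(s)<b/2$, the function $sv_1-v_2$ decreases along both arcs in that part. Each term on the right is then a maximum of at most two affine functions of $s$. This contradicts (13). Hence $D_0=0$, and $k=1$ because both $Q_i$ have mass one. ∎

### Appendix C: Auxiliary result on stability

**Lemma 2.** *Let $\vartheta_0$ be as in (C5), and let $J\ge2$. Fix a bound for the derivatives of each order of the components of $\vartheta$. There is a constant $C$ such that, for all such $\vartheta$ close enough to $\vartheta_0$ and all $j+l\le2$,*

$$|\vartheta-\vartheta_0|\le C\|\Delta_\vartheta\|_{-J}^{2/3},\qquad|L_{Q_\vartheta}(j,l)-L_Q(j,l)|\le C\|\Delta_\vartheta\|_{-J}.$$

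*Proof.* Translating either pair of measures does not change $\|\Delta_\vartheta\|_{-J}$, so we first let both arcs start at the origin. In this proof, arcs and densities are written as functions of the first coordinate. They are $g,q,p=wq$ on $I=[0,a]$ for $\vartheta_0$, and $g_2,q_2,p_2$ on an interval $I_2$ for $\vartheta$. Extend $g$ smoothly to $\mathbb R$ with $|g''|$ bounded below, and extend $g_2$ with bounded derivatives. Put $h=g_2-g$.

Let $\delta$ be the sum of the distances between corresponding endpoints of $I$ and $I_2$, plus

$$\sup_{I\cap I_2}\big(|h|+|h'|+|q_2-q|+|p_2-p|\big).$$

Then $\delta\to0$ as $\vartheta\to\vartheta_0$. The functions $1$ and $g'$ are linearly independent. By the inverse function theorem, a translation of the second pair of size $O(\delta)$ achieves

$$\int_Ih=\int_Ihg'=0. \tag{14}$$

Make this translation and redefine $h$, $I_2$ and $\delta$ accordingly. We still have $\delta\to0$ and $|\vartheta-\vartheta_0|\le C\delta$.

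Let $D_0$ and $D_1$ be the measures on the line with densities $q_21_{I_2}-q1_I$ and $p_21_{I_2}-p1_I$. Both have mass zero and total variation $O(\delta)$. Put

$$\eta=\|\Delta_\vartheta\|_{-J}+\delta^2,$$

so that $\eta=O(\delta)$.

*Step 1: linearization.* Let $\gamma(x)=(x,g(x))$ and $N=2J$. Every symmetric $F\in C^N([-1,a+1]^2)$ can be written as

$$F(x,y)=G\{\gamma(x)+\gamma(y)\},\qquad\|G\|_{C^J(\mathbb R^2)}\le C\|F\|_{C^N}.$$

To see this, extend $F$ symmetrically with compact support. As in Whitney (1943), it is a $C^J$ function of $x+y$ and $(x-y)^2$. Indeed, for even $f$, the function $f'(s)/s=\int_0^1f''(ts)\,dt$ is again even and loses two derivatives. The second coordinate of $\gamma(x)+\gamma(y)$ has derivative $\{g'(x)-g'(y)\}/\{4(x-y)\}$ with respect to $(x-y)^2$, and this is bounded away from zero. A smooth change of variables thus defines $G$ on one side of a smooth curve, and we extend it across.

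Define

$$m(x,y)=q(x)q(y)\frac{w(x)-w(y)}{g'(x)-g'(y)},\qquad AF(y)=\int_Im(x,y)(F_x-F_y)(x,y)\,dx .$$

By (C5), $m$ is smooth, symmetric and nowhere zero on $I^2$. Expand $G\{\gamma(x)+\gamma(y)+(0,h(y))\}$ to first order in $h$, using $F_x-F_y=\{g'(x)-g'(y)\}\partial_2G$. The integral of $F$ against $\alpha\otimes Q-Q\otimes\alpha$ vanishes by symmetry. We obtain

$$\Big|\iint F\,d(\alpha\otimes D_0-Q\otimes D_1)+\int_Ih\,AF\Big|\le C\|F\|_{C^N}\,\eta . \tag{15}$$

Let $\mathcal F$ be the space of symmetric $C^N$ functions $F$ such that $Q$ and $\alpha$ annihilate $F(\cdot,y)$ for every $y$. For these $F$, the first term of (15) is zero.

*Step 2: solving $AF=f$.* We claim that every $f\in C^N(I)$ with $\int_If=\int_Ifg'=0$ equals $AF$ for some $F\in\mathcal F$ with $\|F\|_{C^N}\le C\|f\|_{C^N}$.

First, the dimension of $E_y=\operatorname{span}\{q,p,m(\cdot,y)\}$ does not depend on $y$. Suppose it is two at some $y_0$. Then

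$$\frac{w(x)-w(y_0)}{g'(x)-g'(y_0)}=\ell(x),$$

where $\ell$ is a nowhere vanishing affine function of $w$. Solving for $g'$ gives $m(x,y)=q(x)q(y)\ell(x)\ell(y)/\ell(y_0)$. So the dimension is two for all $y$.

Let $\chi$ be smooth, equal to one near $0$ and to zero on $[1,\infty)$, and put $\chi_\epsilon(x)=\chi(x/\epsilon)$. Let $b(\cdot,y)$ be $\chi_\epsilon$ minus its $L^2(I)$ projection on $E_y$. Since the dimension is constant, $b$ is smooth, and $b=\chi_\epsilon+O(\epsilon)$ uniformly. Because $\int mb\,dx=0$ for all $y$,

$$c(y):=\int_Im(b_x-b_y)\,dx=[mb]_{x=0}^{x=a}+\int_I(m_y-m_x)b\,dx=-m(0,y)+O(\epsilon).$$

Fix $b$ by taking $\epsilon$ so small that $c$ has no zero.

Choose a smooth $e$ with $Q(e)=0$ and $\alpha(e)=1$. Put $\Pi u=u-Q(u)-\alpha(u)e$, so that $Q(\Pi u)=\alpha(\Pi u)=0$. For $u\in C^N(I)$, extend $u$ by a bounded linear operator and extend $b$ smoothly. Let $F_u\in\mathcal F$ be obtained by applying $\Pi$ in both variables to $u(y)b(x,y)+u(x)b(y,x)$.

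On $I^2$, applying $\Pi$ adds only integrals of $u$ against smooth kernels, because $b(\cdot,y)$ is orthogonal to $q$ and $p$. The coefficient of $u'(y)$ in $AF_u$ is $-\int mb\,dx=0$. Integrating the term with $u'(x)$ by parts gives

$$AF_u(y)=c(y)u(y)+\int_Ik(y,x)u(x)\,dx+k_0(y)u(0)+k_1(y)u(a), \tag{16}$$

with smooth $k,k_0,k_1$. On $C^N(I)$, this is an invertible operator plus a compact one. Its range is closed and has finite codimension.

Let $\mathcal R$ be the span of this range and of all $AF$ with smooth $F\in\mathcal F$. Finitely many such $F$ suffice, so $\mathcal R$ is closed. By the Hahn–Banach and open mapping theorems, the claim follows once we show that every continuous functional annihilating $\mathcal R$ is integration against a combination of $1$ and $g'$.

By (16), such a functional has the form

$$f\mapsto\int_Ih_0f+c_0f(0)+c_1f(a),$$

with $h_0$ smooth. Let $u_\epsilon=\Pi\chi_\epsilon$, which equals $\chi_\epsilon+O(\epsilon)$ in $C^1$, and let $\epsilon\to0$. For $F=u_\epsilon(x)u_\epsilon(y)$ we have

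$$AF(y)=u_\epsilon(y)\int_Imu_\epsilon'\,dx-u_\epsilon'(y)\int_Imu_\epsilon\,dx .$$

This tends to $-m(0,0)$ at $y=0$, to zero at $y=a$, and to zero in $L^1(I)$. Hence $c_0=0$. The same argument at the other endpoint gives $c_1=0$.

Next take $F=u_\epsilon(x)u(y)+u(x)u_\epsilon(y)$, with smooth $u=\Pi u$. By symmetry of $m$,

$$0=\iint\{h_0(y)-h_0(x)\}m(x,y)\{u_\epsilon'(x)u(y)-u_\epsilon(x)u'(y)\}\,dx\,dy .$$

The limit of the right side is $-\int_I\{h_0(y)-h_0(0)\}m(0,y)u(y)\,dy$. Therefore $\{h_0-h_0(0)\}m(0,\cdot)$ lies in the span of $q$ and $wq$. It vanishes at $0$, so it is a multiple of $\{w-w(0)\}q$. By the definition of $m$, $h_0-h_0(0)$ is a multiple of $g'-g'(0)$. This proves the claim.

*Step 3: weak bounds.* By Step 2, (14) and (15),

$$\Big|\int_Ihf\Big|\le C\|f\|_{C^N}\,\eta\qquad\text{for all }f\in C^N(I). \tag{17}$$

So the first term of (15) is at most $C\|F\|_{C^{N+1}}\eta$ in absolute value, for every symmetric $F\in C^{N+1}$. For $F=u(x)+u(y)$, this term is $-D_1(u)$. For $F=e(x)u(y)+u(x)e(y)$, it is

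$$D_0(u)+\alpha(u)D_0(e)-Q(u)D_1(e).$$

Taking first $u=e$ and then general $u$, we get

$$|D_0(u)|+|D_1(u)|\le C\|u\|_{C^{N+1}}\,\eta . \tag{18}$$

*Step 4: absorbing the quadratic term.* At any point of $I\cap I_2$, take a smooth one-sided kernel of order $2(N+2)$ and small bandwidth $s$, supported in $I\cap I_2$. Apply (17) and (18) to this kernel, and (17) to its derivative. At that point, each of $|h|$, $|h'|$, $|q_2-q|$ and $|p_2-p|$ is at most

$$C\big(s^{2(N+2)}+s^{-(N+2)}\eta\big).$$

The choice $s^{3(N+2)}=\eta$ makes this $C\eta^{2/3}$.

Now apply (18) to a fixed $u$ equal to one near one endpoint of $I$ and to zero near the other. Since $q$ and $q_2$ are bounded below, the endpoint distances are also at most $C\eta^{2/3}$. Thus $\delta\le C\eta^{2/3}$, and

$$\eta\le\|\Delta_\vartheta\|_{-J}+C\eta^{4/3}.$$

Since $\eta$ is small, $\eta\le2\|\Delta_\vartheta\|_{-J}$. This proves the first assertion.

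Finally, let $Q_2$ be the translated version of $Q_\vartheta$. For a fixed smooth function $f$ on the plane, (17) and (18) give

$$Q_2(f)-Q(f)=D_0(f\circ\gamma)+\int_Ih\,q\,(\partial_2f)\circ\gamma+O(\delta^2)=O(\eta).$$

The ratio $L_\mu(j,l)/\{L_\mu(1,0)^jL_\mu(0,1)^l\}$ is invariant under translation of $\mu$, and it equals $L_\mu(j,l)$ under (2). The second assertion follows. ∎

### Appendix D: Analysis of the examples in Remark 2

*Straight arcs and inflections.* Let $S=S_1+S_2$, where $S_1$ is uniform on $[0,2\pi]$ and $S_2$ is independent and uniform on $\{0,2\pi\}$. Take

$$U=S_1,\qquad\phi(s)\propto e^s,\qquad\psi(s)\propto e^{s+\epsilon\sin s}.$$

The arc is straight for $\epsilon=0$ and has inflection points for $\epsilon=1/2$. Let $X,Y$ be independent, positive, bounded and nondegenerate. The same observations arise from the confounder $S_1$ and a hidden pair proportional to $e^{S_2}(X,Y)$. The hidden correlation is zero in the first model and positive in the second.

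*Unbounded graphs.* For $k=1,2$, let $g_k(x)=k\log\cosh(x/k)$, and let $S_k$ have density proportional to $e^{-g_k}$. Let $V_k=(S_k/4,-g_k(S_k))$, translated to satisfy (2). Let $U=\pm1$ with $E(U\mid S_k)=g_k'(S_k)$. Integration by parts gives

$$E\big(Ue^{it\cdot V_k}\big)=\frac{it_1/4}{1+it_2}\,E\big(e^{it\cdot V_k}\big),$$

and the factor on the right does not depend on $k$. Give model $k$ the log-distortions $V_k$, and let its hidden pair be the componentwise exponential of an independent copy of $V_{3-k}$. Both models then give the same law of $(\tilde X,\tilde Y,U)$. The proxy is informative and both graphs are strictly concave, but the hidden laws differ.
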